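# A short convergence proof for a safeguarded Fletcher–Reeves-type derivative-free method for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Li and Wang for their derivative-free method for symmetric nonlinear equations, in a corrected form. As in their paper, the initial level set of the residual function is bounded and the Jacobian is Lipschitz continuous near it. We safeguard the line search so that it has the sufficient decrease on which their analysis relies. One Taylor estimate, applied to the accepted step and to a rejected one, then shows that the gradient norms of the residual function have lower limit zero. If the Jacobian is nonsingular at a stationary accumulation point, every accumulation point is a solution. Two examples show that the corrections are needed. Without the safeguard, the method can cycle. Even with it, the lower limit cannot be replaced by a limit, and the word "stationary" cannot be dropped.

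*2020 Mathematics Subject Classification.* Primary: 65H10; Secondary: 90C30.

*Key words and phrases.* Symmetric nonlinear equations, derivative-free method, Fletcher–Reeves method, global convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with a symmetric Jacobian at every point. We are concerned with the equation

$$F(x)=0 \tag{1}$$

and its residual function $f=\frac12\|F\|^2$.

By symmetry, $\nabla f=F'F$ is the derivative of $F$ in the direction $F$, so two values of $F$ suffice to approximate it. Gu, Li, Qi and Zhou [5] built a norm descent quasi-Newton method on this fact. Li and Wang [6] combined their line search with the modified Fletcher–Reeves (MFR) direction of Zhang, Zhou and Li [9], and obtained a method that stores no matrices. Other conjugate gradient methods for (1) are studied in [8, 10].

The main result of [6], Theorem 3.4, assumes a bounded level set and a Lipschitz Jacobian near it. It asserts that $\|\nabla f(x_k)\|$ tends to zero, and that all accumulation points solve (1) if $F'$ is nonsingular at one of them. The argument given there addresses only the lower limit of $\|\nabla f(x_k)\|$. Taken literally, the statement is false, and it needs two corrections.

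* The analysis in [6] uses a sufficient decrease of $f$ at each iteration, which the line search does not enforce. The iterates can cycle between two nonstationary points (Example 1). We add a safeguard that enforces this decrease.
* Even with the safeguard, only the lower limit need be zero, and the accumulation point at which $F'$ is nonsingular must be taken stationary (Proposition 2).

In this paper we prove the corrected theorem, with no further assumption on $F$ or on the parameters. The proof covers every run of the original method that has the decrease used in [6].

The only earlier proof for this method that we know is the one in [6]. It follows the pattern of Zoutendijk [11], Al-Baali [2] and [9]. It bounds the steplength from below by two mean-value estimates, distinguishes cases according to the upper limit of the steplengths, and derives a series of Zoutendijk type. We use none of these steps. Instead we observe that, if the gradients stay away from zero, the steplengths themselves are summable. They are then $o(1/k)$ along a subsequence, and backtracking cannot produce steps that short. The same Taylor estimate gives both facts, and the rule for enlarging the step needs no analysis.

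Two ingredients are taken from earlier work and proved again here. One is the linear growth of the squared directions, to be compared with the harmonic series [6, 9, 11]. The other is the inspection of the last rejected trial, which is standard for Armijo's rule [3].

Section 2 describes the method and Section 3 proves the theorem. Section 4 contains the two examples, on which the proof does not depend.

## 2. Algorithm

Fix $\rho,\sigma_1\in(0,1)$ and $\sigma_2,\sigma_3>0$, and write $F_k=F(x_k)$. For $t>0$ let

$$g_k(t)=\frac{F(x_k+tF_k)-F_k}{t}. \tag{2}$$

With $g=g_k(t)$, the trial direction is $d_0(t)=-g$ if $k=0$, and

$$d_k(t)=-\Big(1+\frac{g^Td_{k-1}}{\|g_{k-1}\|^2}\Big)g+\frac{\|g\|^2}{\|g_{k-1}\|^2}\,d_{k-1} \tag{3}$$

if $k\ge1$. Here $g_{k-1}$ and $d_{k-1}$ are the vectors accepted at the preceding iteration. For $k\geq 1$ and $g\ne0$, formula (3) reads

$$\frac{d_k(t)}{\|g\|^2}=-\frac{g}{\|g\|^2}+\Big(I-\frac{gg^T}{\|g\|^2}\Big)\frac{d_{k-1}}{\|g_{k-1}\|^2}. \tag{4}$$

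The matrix in (4) is the orthogonal projection onto $g^\perp$. Hence

$$g^Td_k(t)=-\|g\|^2,\qquad \frac{\|d_k(t)\|^2}{\|g\|^4}\le\frac1{\|g\|^2}+\frac{\|d_{k-1}\|^2}{\|g_{k-1}\|^4}. \tag{5}$$

The first relation also holds when $k=0$ or $g=0$.

**Procedure 1.** Let $\mu_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which

$$f(x_k+td_k(t))\le f(x_k)-\sigma_1t\|g_k(t)\|^2-\sigma_2t^2\|F_k\|^2-\sigma_3t^2\|d_k(t)\|^2. \tag{6}$$

Put $g_k=g_k(\mu_k)$ and $d_k=d_k(\mu_k)$.

**Procedure 2.** If $\mu_k=1$, put $\lambda_k=1$. Otherwise let $\lambda_k$ be the largest $t\in\{\rho,\rho^2,\dots,\mu_k\}$ for which

$$f(x_k+td_k)\le f(x_k)+\sigma_1t\min\{0,\,g_k(t)^Td_k\}-\sigma_2t^2\|F_k\|^2-\sigma_3t^2\|d_k\|^2. \tag{7}$$

**Algorithm 1.** Choose $x_0$. For $k=0,1,\dots$, compute $d_k$ by Procedure 1 and $\lambda_k$ by Procedure 2, and set $x_{k+1}=x_k+\lambda_kd_k$.

The minimum in (7) is the safeguard, and it is the only change from [6]. The *original method* has $g_k(t)^Td_k$ in its place, and this number can be positive when $t>\mu_k$. In both versions $t=\mu_k$ passes the test, by (5) and (6). With the safeguard we have

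$$\lambda_k\ge\mu_k,\qquad f(x_{k+1})\le f(x_k)-\lambda_k^2\big(\sigma_2\|F_k\|^2+\sigma_3\|d_k\|^2\big). \tag{8}$$

This is the decrease that underlies Lemma 3.1 of [6]. It is all that we shall use about Procedure 2.

The next proposition, also found in [6], shows that the iteration continues as long as no iterate is stationary.

**Proposition 1.** *Suppose that $\nabla f(x_k)\ne0$ and, if $k\ge1$, that $g_{k-1}\ne0$. Then Procedure 1 stops, and $g_k\neq0$.*

*Proof.* As $t\to0$, we have $g_k(t)\to\nabla f(x_k)$, and $d_k(t)$ converges. Subtract $f(x_k)$ from (6) and divide by $t$. By (5), the left side tends to $-\|\nabla f(x_k)\|^2$, while the right side tends to $-\sigma_1\|\nabla f(x_k)\|^2$. So (6) holds for small $t$. If $g_k=0$, then $d_k=0$ and (6) forces $F_k=0$, which is excluded. ∎

## 3. Global convergence

We work under the assumption of [6].

**Assumption 1.** The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded, and $F'$ is Lipschitz continuous on a neighborhood of $\Omega$.

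Throughout this section, Assumption 1 holds and $x_{k+1}=x_k+\lambda_kd_k$ is an infinite sequence, with $d_k$ given by Procedure 1 and $\lambda_k$ satisfying (8). In particular, $x_k\in\Omega$. Constants, including those in $O(\cdot)$, do not depend on $k$, $s$ or $t$.

The following lemma contains the one estimate that we need.

**Lemma 3.1.** *There are $\delta,C>0$ with the following property. If $0<s\le\delta$, $g=g_k(s)$ and $d=d_k(s)$, then*

$$\|g-\nabla f(x_k)\|\le Cs, \tag{9}$$

*and for every $t\ge s$ with $t\|d\|\le\delta$,*

$$f(x_k+td)\le f(x_k)-t\|g\|^2+Ct^2(1+\|d\|^2). \tag{10}$$

*Proof.* Since $\Omega$ is compact, $F$, $F'$ and $\nabla f=F'F$ are uniformly bounded and Lipschitz on the balls of some fixed radius centered in $\Omega$. For small $\delta$, Taylor's formula therefore gives $g=F'(x_k)F_k+O(s)$, which is (9). It also gives

$$f(x_k+td)=f(x_k)+t\nabla f(x_k)^Td+O(t^2\|d\|^2).$$

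By (5) and (9), $\nabla f(x_k)^Td=-\|g\|^2+O(t\|d\|)$. Since $\|d\|\le1+\|d\|^2$, (10) follows. ∎

We can now prove the convergence theorem.

**Theorem 3.2.** *Let Assumption 1 hold. Let $\{x_k\}$ be an infinite sequence generated by Algorithm 1, or by Procedure 1 with any steplengths satisfying (8). Then*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0, \tag{11}$$

*so some accumulation point is stationary for $f$. If $F'$ is nonsingular at one stationary accumulation point, then $F(x_k)\to0$, $\nabla f(x_k)\to0$, and every accumulation point solves (1). This applies in particular if $F'$ is nonsingular at all accumulation points.*

*Proof.* Suppose that $\|\nabla f(x_k)\|\ge2\varepsilon>0$ for all large $k$. Below, $k$ is always large. Since $\nabla f=F'F$, the norms $\|F_k\|$ are bounded away from zero, and summing (8) gives

$$\sum_k\lambda_k^2(1+\|d_k\|^2)<\infty. \tag{12}$$

Thus $\lambda_k\to0$ and $\lambda_kd_k\to0$. As $\mu_k\le\lambda_k$, (9) yields

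$$\varepsilon\le\|g_k(s)\|=O(1)\qquad\text{for } s=\mu_k\text{ and } s=\mu_k/\rho. \tag{13}$$

First consider the accepted step. With $s=\mu_k$ and $t=\lambda_k$, inequality (10) gives

$$\varepsilon^2\lambda_k\le f(x_k)-f(x_{k+1})+C\lambda_k^2(1+\|d_k\|^2).$$

The right side is summable by (12). So $\sum\mu_k\le\sum\lambda_k<\infty$, and $k\mu_k\to0$ along a subsequence.

Now consider the trial $t=\mu_k/\rho$, which Procedure 1 rejected, and put $d=d_k(t)$. By (5) and (13), the quotient $\|d_k\|^2/\|g_k\|^4$ grows by at most $\varepsilon^{-2}$ per iteration, so it is $O(k)$. Applying (5) and (13) at $t$ gives $\|d\|^2=O(k)$. Along the subsequence we therefore have $t(1+\|d\|^2)\to0$, and hence $t\|d\|\to0$. So (10) applies with $s=t$. Together with the failure of (6), it gives

$$(1-\sigma_1)\varepsilon^2<t\big(C(1+\|d\|^2)+\sigma_2\|F_k\|^2+\sigma_3\|d\|^2\big)\longrightarrow0.$$

This contradiction proves (11).

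Since $\Omega$ is compact, a stationary accumulation point exists. If $F'$ is nonsingular at such a point $\bar x$, then $F'(\bar x)F(\bar x)=0$ gives $f(\bar x)=0$. The nonincreasing sequence $f(x_k)$ then tends to $0$, and the remaining claims follow. ∎

## 4. Examples

We first show that the original method can fail, whether the conclusion of the theorem is read as a limit or as a lower limit.

**Example 1.** Let $n=1$, $F(x)=(9x-x^3)/2$, $x_0=1$, $\rho=\frac12$ and $\sigma_1=\sigma_2=\sigma_3=\sigma\in(0,1)$. Assumption 1 holds, $F_0=4$ and $f(x_0)=8$. In one dimension $d_k(t)=-g_k(t)$ for every $k$. Procedure 1 runs as follows.

| $t$ | $g_0(t)$ | $x_0+td_0(t)$ | Test (6) |
|---|---|---|---|
| $1$ | $-44$ | $45$ | fails, as $f(45)>8$ |
| $1/2$ | $-8$ | $5$ | fails, as $f(5)>8$ |
| $1/4$ | $4$ | $0$ | holds, as $0\le8-6\sigma$ |

Thus $d_0=-4$. The original Procedure 2 accepts $t=\frac12$, because

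$$f(-1)=8\le8+16\sigma-4\sigma-4\sigma.$$

Hence $x_1=-1$. Since $F$ is odd, $x_k=(-1)^k$ for all $k$. At both points $|f'|=12$, $F'=3$ and $F\ne0$.

The next result shows that, even under (8), neither conclusion of Theorem 3.2 can be strengthened to the form stated in [6]. Spiral counterexamples for descent methods go back to Curry [4]; see also [1]. The device of constructing the iterates first, and then realizing them with cutoff functions, is used for the DFP method in [7].

**Proposition 2.** *For every admissible choice of $\rho,\sigma_1,\sigma_2,\sigma_3$, there are a smooth $F:\mathbb R^6\to\mathbb R^6$ with symmetric Jacobian and a point $x_0$, satisfying Assumption 1, with the following property. Algorithm 1 and the original method generate the same sequence, and it has an accumulation point $\bar x$ with $F(\bar x)\ne0$ and $F'(\bar x)$ nonsingular. In particular, $\nabla f(x_k)\not\to0$.*

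*Proof.* **Step 1: reduction to exact gradients.** Let $\varphi$ be a smooth positive function of $\xi=(X,y)\in\mathbb R^2\times\mathbb R$. Let $e:\mathbb R^2\to S^2\subset\mathbb R^3$ be the inverse stereographic projection. For $Y\in\mathbb R^3$ put

$$G(\xi)=\sqrt{2\varphi(\xi)}\,e(X),\qquad \Phi(\xi,Y)=Y^TG(\xi),\qquad F=\nabla\Phi=(G'^TY,\,G).$$

On the subspace $Y=0$ we have $f=\varphi$, and the quotient (2) equals $(\nabla\varphi,0)$ for every $t$. Iterates that start in this subspace stay in it. Both versions of (7) then coincide with (6), so $\lambda_k=\mu_k$. The method becomes backtracking on the test

$$\varphi(\xi_k+td_k)\le\varphi(\xi_k)-\sigma_1t\|g_k\|^2-2\sigma_2t^2\varphi(\xi_k)-\sigma_3t^2\|d_k\|^2, \tag{14}$$

where $g_k=\nabla\varphi(\xi_k)$. By (4), the vectors $v_k=d_k/\|g_k\|^2$ satisfy

$$v_{k+1}=v_k-\frac{1+g_{k+1}^Tv_k}{\|g_{k+1}\|^2}\,g_{k+1}. \tag{15}$$

On $Y=0$, the matrix $F'$ is nonsingular whenever $G'$ is. This is the case where $\partial_y\varphi\ne0$, since $e,\partial_1e,\partial_2e$ are linearly independent.

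**Step 2: a spiral for a multivalued function.** Take a smooth closed convex plane curve $\Gamma(u)$ of length $2\pi$, parametrized counterclockwise by arclength. Choose it so that its curvature $\kappa$ vanishes exactly on $[0,1]+2\pi\mathbb Z$. Let $T$ and $\nu$ be its unit tangent and outer normal, and put $\theta(u)=\int_0^u\kappa=u+O(1)$. Write exterior points as $X=\Gamma(u)+r\nu(u)$, with $r>0$ and $u$ determined modulo $2\pi$. For large $u$ define

$$P(u)=\int_u^\infty\frac{dz}{H'(\theta(z))},\qquad\text{where } H(\theta)=\exp(\theta^3).$$

The function $P$ and each of its derivatives decay faster than any exponential. Also

$$\nabla_XP=-\gamma T,\qquad \gamma^{-1}=(1+\kappa r)H'(\theta).$$

Choose a smooth $a:\mathbb R^2\to[0,\frac12]$ that is supported in the rectangle $\{\frac13\le u\le\frac23,\ \frac12\le r\le3\}$ and equals $\frac12$ on the segment $S=\{u=\frac12,\ 1\le r\le2\}$.

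Run (14)–(15) for the function $1+P(u)+a(X)\sin y$, continuing $u$ as a real variable along the steps. Start from $y_0=0$, $r_0=1$ and a large $u_0\in2\pi\mathbb Z$. Reject outright every trial step longer than

$$R_k=\sqrt{P(u_k)/\sigma_3}\le \exp(-u_k).$$

In what follows, constants are independent of $k$ and $u_0$, and $\asymp$ denotes comparability up to such constants.

We show by induction that $y_k=0$, $1\le r_k\le2$, and $v_k=T_k/\gamma_k+W_k\nu_k$ with $W_k\geq 0$. This holds for $k=0$, with $W_0=0$. Assume it up to index $k$. Then $y_{k+1}=0$, and (14) gives $u_{k+1}>u_k$.

If $a(X_{k+1})=0$, then (15) changes only the component of $v_k$ along $T_{k+1}$. If $a(X_{k+1})\ne0$, then $X_k$ and $X_{k+1}$ both lie over the straight part of $\Gamma$, where $\gamma T$ is constant. In that case $g_{k+1}^Tv_k=-1$ and $v_{k+1}=v_k$. In both cases $v_{k+1}$ has the stated form, with

$$W_{k+1}=W_k\cos\alpha_k+\gamma_k^{-1}\sin\alpha_k,\qquad 0\le\alpha_k=\theta_{k+1}-\theta_k=O(\exp(-u_k)).$$

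Put $H_k=H(\theta_k)$. We have $\gamma_k^{-1}\sin\alpha_k\asymp H_{k+1}-H_k$, and summation gives $W_k=O(H_k)$. Thus $W_k(1-\cos\alpha_k)=O(H_k\alpha_k^2)$, which is negligible beside $H_{k+1}-H_k\ge H_k\alpha_k$. It follows that $W_k\asymp H_k-H_0$, and so

$$\omega_k:=\gamma_kW_k\asymp u_k^{-2}(1-H_0/H_k).$$

The step has the form $b_k(T_k+\omega_k\nu_k)$ with $0<b_k\le \exp(-u_k)$. Taylor's formula and the convexity of the distance function $r$ give

$$u_{k+1}-u_k\asymp b_k,\qquad \omega_kb_k\le r_{k+1}-r_k\le\omega_kb_k+O(b_k^2). \tag{16}$$

Summing, we obtain $0\le r_{k+1}-1=O(1/u_0)$. For large $u_0$ this completes the induction.

Once $u_k\ge u_0+2$, we have $H_0/H_k\le\frac12$ and $\omega_k\asymp u_k^{-2}$. Hence (16) gives a constant $c>0$ such that, for all indices $k,l$,

$$r_l-r_k\ge c\,u_k^{-2}\qquad\text{whenever } u_l\ge u_k+5. \tag{17}$$

Moreover, $u_k\to\infty$. Otherwise $d_k$ would be bounded, and $\|g_k\|$ and $R_k$ would be bounded away from zero. By Taylor's formula, the accepted values of $t$ would be bounded away from zero too. Then $P(u_k)$ would fall by a fixed amount at every step, which is impossible.

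The points $X_k$ thus wind around $\Gamma$ infinitely often, with steps tending to zero. They therefore accumulate at some $\bar X\in S$.

**Step 3: a single-valued function with the same iterates.** In the $(u,r)$-plane, let $U$ be the union of the discs with centers $(u_k,r_k)$ and radii $4u_k^{-3}$. By (17), for large $u_0$ no two points of $U$ differ by a nonzero integer multiple of $(2\pi,0)$.

For each integer $j\geq u_0$, take the indicator function of the $2j^{-3}$-neighborhood of $\{(u_k,r_k):j\le u_k<j+1\}$. Mollify it at scale $j^{-3}$, and call the result $\chi_j$. Then $\chi=1-\prod_j(1-\chi_j)$ vanishes outside $U$ and equals $1$ within distance $u_k^{-3}$ of each $(u_k,r_k)$. Each derivative of $\chi$ grows at most polynomially in $u$. Consequently

$$p(X)=\sum_{m\in\mathbb Z}(\chi P)(u+2\pi m,r),$$

extended by zero, is a smooth nonnegative function on $\mathbb R^2$. On a neighborhood of the closed disc of radius $R_k$ about $X_k$, it agrees with the branch of $P$ used in Step 2.

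Put $\varphi=1+p(X)+a(X)\sin y$, so that $\varphi\geq\frac12$. On $y=0$ we have $\varphi\ge1$, while $\varphi(\xi_k)=1+P(u_k)$. So (14) itself rejects every trial step longer than $R_k$, and it treats shorter ones as in Step 2. The iterates for $\varphi$ are therefore those already constructed.

It remains to arrange Assumption 1. Replace $\Phi$ by $\zeta\Phi+(1-\zeta)\|x\|^2/2$. Here $\zeta$ is smooth, has compact support, and equals $1$ within distance $3+\sqrt{2/\sigma_3}$ of the bounded set of iterates. Now $F(x)=x$ outside a ball, so Assumption 1 holds. Since $f(x_k)\le2$, we have $\|F_k\|\le2$, and the quotients (2) with $t\le1$ are unchanged. Trial steps longer than $\sqrt{2/\sigma_3}$ are rejected both before and after the replacement, because $f\ge0$. Hence the iterates are unchanged.

At the accumulation point $\bar x=(\bar X,0,0)$ we have $f(\bar x)=\lim_k(1+P(u_k))=1$ and $\partial_y\varphi=\frac12$. Thus $F(\bar x)\ne0$ and, by Step 1, $F'(\bar x)$ is nonsingular. ∎
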